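\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbf{Q}}

\begin{document}
\begin{frontmatter}

\title{On the Critical Battery Rating for Almost Global Resynchronization of Power Networks by Line-by-Line Negative Imaginary Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
It has been proposed that a power grid be upgraded one line at a time, with batteries at the ends of each line making it a negative imaginary (NI) system. We determine how much battery power this scheme needs if the fully upgraded grid is to recover from almost every initial state, whatever its topology. Voltage magnitudes are assumed constant, and the batteries of a line impose the same net flow deviation at both ends. Each line, lossy or lossless, has an explicit critical rating $b^\star$. Above $b^\star$, static controllers give almost global resynchronization on every connected network, for a class of nonlinear NI machines that includes the swing equation. Each controller needs only its own line's data, a common rating margin and a bound on the number of buses. Below $b^\star$, every NI controller with storage bounded below, and every controller with fading memory, fails on a network of identical lines and controllers. The size of this network is bounded independently of the controller. For a lossless line operated at an angle of at most $21^\circ$, $b^\star$ is the average of its capacity and its pre-fault flow. For lossless lines at angles up to $90^\circ$, centralized NI control lowers the worst-case rating by at most a factor of two, and not at all at zero load.
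\end{abstract}

\end{frontmatter}

\section{Introduction}

Grid batteries may allow existing transmission lines to carry more power, and so reduce the need for new ones. \citet{chen2024} pursue this aim with negative imaginary (NI) systems theory \citep{lanzon2008,shi2023}. They install batteries at the two ends of a line and feed back the angle across it, so that the grid can be converted line by line. Their stability result is local, and they leave battery saturation in networks as a problem for future work.

Saturation matters most after a large fault, when recovery can fail in two ways. A group of machines may slip poles forever. Alternatively, the grid may lock into a state in which power circulates around a loop \citep{coletta2016}. Very large batteries can prevent both, because they can cancel the lines altogether. In this paper, we find the battery rating at which both failures become avoidable on all networks.

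For one machine connected to an infinite bus, \citet{chen2023} prove global stability without saturation and local stability with it. The more recent single-machine design of \citet{khoda2026} also leaves battery power limits open. Global or almost global results for detailed machine models include \citet{caliskan2014} and \citet{natarajan2018}, which impose conditions on the machine parameters. The work closest to our controller design concerns phase oscillators. \citet{sarlette2009} and \citet{mallada2013} show that an odd coupling function gives almost global synchronization on connected graphs of bounded size if it increases on a short interval and decreases elsewhere; see also \citet{mallada2016}. We use their shape of coupling and their cut argument. These are sufficient conditions on a coupling that may be chosen freely. We are not aware of an earlier matching converse, or of an exact rating for the network problem.

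Our contributions are three-fold.
\begin{enumerate}
\item We give a formula for a critical rating $b^\star$ of a line. When every line is rated above its $b^\star$, static NI controllers achieve almost global consensus on all networks up to a prescribed size. The lines may be lossy and loaded, and the machines may be nonlinear (Theorem~\ref{thm:suff}).
\item We show that $b^\star$ cannot be lowered when identical lines receive identical controllers (Theorem~\ref{thm:nec}). This covers NI controllers of any order whose storage is bounded below, and all controllers with fading memory, whether NI or not. The proof reduces a controller to a scalar potential, and shows that this potential either traps some network or lets a machine run away.
\item For lossless lines at angles up to $90^\circ$, we evaluate $b^\star$ in closed form (Theorem~\ref{thm:power}). We also show that, in the worst case, a centralized NI controller designed for the given network needs at least $b^\star/2$ (Theorem~\ref{thm:central}).
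\end{enumerate}

Section~\ref{sec:single} defines the controllers and the critical rating of a single line. Section~\ref{sec:network} proves the two network theorems, and Section~\ref{sec:power} applies them to power transmission systems.

\section{Initial Results for a Single Line}\label{sec:single}

This section introduces the critical rating and proves two lemmas, one for each direction of the main result.

\subsection{Definitions of Lines and Edge Controllers}

A \emph{line} is a pair of continuous $2\pi$-periodic functions $g^{+},g^{-}:\R\to\R$ with $g^{\pm}(0)=0$, not both identically zero. When the angle across the line deviates by $\theta$, the line draws additional power $g^+(\theta)$ from its initial node and delivers additional power $g^-(\theta)$ to its terminal node. We write
\[
\underline g=\min\{g^+,g^-\},\qquad \overline g=\max\{g^+,g^-\}.
\]

An \emph{edge controller} is a system
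\begin{equation}\label{eq:ctrl}
\dot\xi=f_c(\xi,\theta),\qquad p=h_c(\xi,\theta),
\end{equation}
with state $\xi\in\R^{n_c}$, where $n_c=0$ is allowed. The maps $f_c$ and $h_c$ are locally Lipschitz, and solutions exist for all $t\ge0$ for every continuous input. The input $\theta$ is real, so the controller may count complete turns.

Two actuators inject $g^+(\theta)-p$ at the initial node and $p-g^-(\theta)$ at the terminal node. The net flow is then $p$ at both ends. The controller has \emph{rating} $b$ if $|h_c(\xi,\theta)-g^\pm(\theta)|\le b$ for all $(\xi,\theta)$. Equivalently,
\begin{equation}\label{eq:band}
\overline g(\theta)-b\le p\le \underline g(\theta)+b.
\end{equation}

We consider two classes of controllers. Differential inequalities are understood in integrated form, along every solution with a $C^1$ input.

\begin{definition}\label{def:ni}
The controller \eqref{eq:ctrl} is \emph{NI} if there is a continuous function $U(\xi,\theta)$, bounded below, such that $\dot U\le p\dot\theta$.
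\end{definition}

This is a counterclockwise property in the sense of \citet{angeli2006}. In \citet{chen2024}, the edge output is $-p=h(\xi)+g_c(\theta)$, and a storage function satisfies $\dot V_c\le\theta\dot h$. The edge term of their Lur\'e--Postnikov function,
\[
U=V_c(\xi)-\theta h(\xi)-\int_0^\theta g_c,
\]
then satisfies $\dot U\le p\dot\theta$. Definition~\ref{def:ni} adds the requirement that this term be bounded below, which holds for their battery controller.

\begin{definition}\label{def:fm}
The controller \eqref{eq:ctrl} has \emph{fading memory} if there are a continuous function $F(\theta)$, a $C^1$ function $S(\xi,\theta)$ and constants $\lambda,\nu_0>0$ such that $\min_\xi S(\xi,\theta)=0$ for every $\theta$, and
\[
|p-F(\theta)|^2\le S,\qquad \dot S\le-\lambda S+\nu_0\dot\theta^2.
\]
\end{definition}

No NI property is required here. Static controllers have fading memory, with $S=0$. So does any filter $\dot\xi=A_c\xi+B_c\theta$ with $A_c$ Hurwitz and $h_c$ uniformly Lipschitz in $\xi$. In that case, $S$ is a quadratic Lyapunov function of $\xi+A_c^{-1}B_c\theta$. This includes the controller of \citet{chen2024} with its battery output saturated.

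\subsection{The Critical Rating}

For $\theta\in[0,2\pi]$, define the envelopes
\[
\underline m(\theta)=\min_{0\le y\le\theta}\underline g(y),\qquad
\overline m(\theta)=\max_{\theta\le y\le2\pi}\overline g(y).
\]
Both are continuous and nonincreasing, and $\underline m\le0\le\overline m$.

\begin{definition}
The \emph{critical rating} of the line is $b^\star=\max\{b_1,b_2,b_3\}$, where
\begin{equation}\label{eq:bstar}
\begin{gathered}
b_1=\tfrac12\max_{[0,2\pi]}(\overline m-\underline m),\\
b_2=-\frac1{2\pi}\int_0^{2\pi}\underline m,\qquad
b_3=\frac1{2\pi}\int_0^{2\pi}\overline m.
\end{gathered}
\end{equation}
\end{definition}

Since $g^\pm$ do not both vanish identically, $b^\star>0$. Such envelopes are standard in uniform approximation by monotone functions \citep{ubhaya1974}. The term $b_1$ is the cost of making the net flow decrease between consecutive multiples of $2\pi$. The terms $b_2$ and $b_3$ are the cost of also giving it zero mean.

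\begin{lemma}\label{lem:shape}
Let $\kappa\in(0,1]$ and $\bar N\ge2$. There are $\eta\in(0,\kappa/(2\bar N)]$ and a trigonometric polynomial $F$ with zero mean such that:
\begin{enumerate}
\item[(i)] $|F-g^\pm|<(1+\kappa)b^\star$ everywhere;
\item[(ii)] $F(0)=0$, $F'(0)>0$, and $\theta F(\theta)>0$ for $0<|\theta|\le\kappa/2$;
\item[(iii)] $F'<0$ on $[\eta,2\pi-\eta]$.
\end{enumerate}
\end{lemma}

{\it Proof.} By \eqref{eq:bstar}, we have $\overline m-b^\star\le\underline m+b^\star$. The left side has nonpositive mean and the right side has nonnegative mean. Hence some convex combination $F_0$ of the two has zero mean. It is nonincreasing, and it satisfies $|F_0-g^\pm|\le b^\star$ and $|F_0|\le b^\star$. Set
\[
F_1(\theta)=F_0(\theta)+\frac{\kappa b^\star}{2\pi}(\pi-\theta),\qquad 0\le\theta<2\pi,
\]
and extend $F_1$ periodically. Then $F_1$ has zero mean, decreases strictly on $(0,2\pi)$, and satisfies $|F_1-g^\pm|\le(1+\kappa/2)b^\star$. For $0<\theta\le\kappa$,
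\[
(2\pi-\theta)F_0(\theta)\ge\int_\theta^{2\pi}F_0=-\int_0^\theta F_0\ge-\kappa b^\star.
\]
Therefore $F_1(\theta)\ge\kappa b^\star\big(\frac{\pi-1}{2\pi}-\frac1{2\pi-1}\big)>0$. In the same way, $F_1<0$ on $[-\kappa,0)$.

Next, we smooth the jump at zero. Choose $\eta\le\kappa/(2\bar N)$ so small that $g^\pm$ vary by less than $\kappa b^\star/2$ over distances of at most $\eta$. Put $h=\eta/4$, and let $\mathcal A$ denote averaging over $[\theta-h,\theta+h]$, so that
\[
(\mathcal Af)'(\theta)=\frac{f(\theta+h)-f(\theta-h)}{2h}.
\]
Suppose that $f<0$ on $[-r,z)$ and $f>0$ on $(z,r]$, where $|z|+2h\le r$. Then $\mathcal Af$ is negative on $[-r+h,z-h]$, is positive on $[z+h,r-h]$, and has positive derivative in between.

Applying this twice shows that the $C^1$ function $\mathcal A^2F_1$ has exactly one zero $z_*$ in $[-\kappa+2h,\kappa-2h]$. Moreover, $|z_*|<2h$ and the derivative there is positive. Thus $F_2=(\mathcal A^2F_1)(\cdot+z_*)$ has zero mean and satisfies (ii). It satisfies (iii) because $(\mathcal A^2F_1)'<0$ on $[2h,2\pi-2h]$. It satisfies (i) because $F_2(\theta)$ is an average of values of $F_1$ within distance $\eta$ of $\theta$.

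Finally, the Fej\'er means $T_n$ of $F_2$ have zero mean and converge to $F_2$ in $C^1$. Properties (i)--(iii) persist under $C^1$-small periodic perturbations that vanish at zero. Hence $F(\theta)=T_n(\theta)-T_n(0)\cos\theta$ has these properties for large $n$. \hfill$\square$

\medskip
For the converse, we eliminate the controller state by minimizing its storage, in the spirit of \citet{willems1972}. Call a function $\varphi:[0,\infty)\to\R$ \emph{$b$-admissible} if
\begin{equation}\label{eq:adm}
\int_y^{y'}(\overline g-b)\le\varphi(y')-\varphi(y)\le\int_y^{y'}(\underline g+b)
\end{equation}
whenever $0\le y\le y'$. Every such function is Lipschitz with constant $\Lambda=b+\max|g^\pm|$.

\begin{lemma}\label{lem:reduce}
Suppose that a controller of rating $b$ is NI or has fading memory. Then there are a continuous function $U$ and a constant $\nu\ge0$ such that
\begin{equation}\label{eq:short}
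\dot U\le p\dot\theta+\nu\dot\theta^2
\end{equation}
and $\varphi(\theta)=\inf_\xi U(\xi,\theta)$ is $b$-admissible. In the NI case, $\nu=0$ and $\varphi$ is bounded below. In the fading memory case, $\varphi(\theta)=\int_0^\theta F$.
\end{lemma}

{\it Proof.} In the NI case, take $U$ from Definition~\ref{def:ni}. In the fading memory case, take $U=\int_0^\theta F+S/(2\lambda)$. Then
\[
\dot U\le p\dot\theta+\sqrt S\,|\dot\theta|-\frac S2+\frac{\nu_0}{2\lambda}\dot\theta^2,
\]
which gives \eqref{eq:short} with $\nu=(1+\nu_0/\lambda)/2$. In both cases, $\varphi$ is finite.

Start from any state $(\xi,y)$ and increase $\theta$ to $y'$ at constant speed $v$. By \eqref{eq:band} and \eqref{eq:short},
\[
\varphi(y')\le U(\xi,y)+\int_y^{y'}(\underline g+b)+\nu v(y'-y).
\]
Letting $v\to0$ and minimizing over $\xi$ gives the upper bound in \eqref{eq:adm}. Decreasing $\theta$ from $y'$ to $y$ gives the lower bound. \hfill$\square$

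\section{Almost Global Output Consensus of Networked NI Systems}\label{sec:network}

We now connect lines into a network, and show that $b^\star$ is the threshold for almost global consensus.

\subsection{Settings for the Network}

{\bf Network Setting.} Consider a connected simple graph with $N$ nodes and $L$ oriented edges. Its incidence matrix $\Q\in\R^{N\times L}$ has entry $1$ at the initial node of an edge and $-1$ at its terminal node. We write $\Theta$ for the range of $\Q^\top$.

{\bf Node Plants.} Node $i$ carries a plant
\begin{equation}\label{eq:plant}
\dot x_i=f_i(x_i,u_i),\qquad \dot\delta_i=w_i(x_i),
\end{equation}
with $x_i\in\R^{n_i}$, scalar input $u_i$ and scalar output $\delta_i$. The maps $f_i$ and $w_i$ are $C^1$ and vanish at the origin. The first assumption says that each plant is output strictly NI. The second is a nondegeneracy condition.

\begin{assumption}\label{as:osni}
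There are $\epsilon>0$ and positive definite, radially unbounded $C^2$ functions $V_i$ such that, for all $x_i$ and $u_i$,
\[
\nabla V_i(x_i)^\top f_i(x_i,u_i)\le u_iw_i(x_i)-\epsilon w_i(x_i)^2.
\]
\end{assumption}

\begin{assumption}\label{as:det}
If $x_i$ is a bounded solution on $\R$ with constant input and $w_i(x_i)\equiv0$, then $x_i\equiv0$ and $u_i=0$. The linearization $(A_i,B_i,C_i)$ of $(f_i,w_i)$ at the origin has $A_i$ Hurwitz and $C_iA_i^{-1}B_i\ne0$.
\end{assumption}

The \emph{swing plant} $M_i\ddot\delta_i+D_i\dot\delta_i=u_i$, with $M_i,D_i>0$, satisfies both assumptions. Here $x_i=\dot\delta_i$, $V_i=M_ix_i^2/2$ and $\epsilon=\min_iD_i$.

{\bf Feedback Interconnection.} Edge $l$ carries a line and an edge controller, with input $\theta_l$ and output $p_l$. In vector form, the interconnection is
\begin{equation}\label{eq:inter}
\theta=\Q^\top\delta,\qquad u=-\Q p.
\end{equation}
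In particular, $u^\top\dot\delta=-p^\top\dot\theta$. Finite ratings make $u$ bounded, and Assumption~\ref{as:osni} gives $\dot V_i\le u_i^2/(4\epsilon)$. Hence solutions exist for all $t\ge0$.

\begin{definition}
A solution \emph{reaches consensus} if the distance from $\theta(t)$ to $2\pi\Z^L$ tends to zero. The network achieves \emph{almost global consensus} if this holds for Lebesgue almost every initial state.
\end{definition}

\subsection{Main Results}

{\bf Sufficiency.} We use the following two known results.
\begin{enumerate}
\item[(F1)] Let $\Phi$ be real analytic on a torus, and let $\Phi_\infty\in\R$. There are $c>0$ and $\beta\in(0,\frac12]$ such that $|\Phi-\Phi_\infty|^{1-\beta}\le c\|\nabla\Phi\|$ wherever $|\Phi-\Phi_\infty|$ is small enough. This is the gradient inequality of \citet{loj1963}, made uniform by compactness.
\item[(F2)] Let a $C^1$ map of $\R^d$ have an everywhere nonsingular Jacobian. The set of points whose iterates converge to a fixed point at which the Jacobian has an eigenvalue of modulus greater than one has measure zero \citep[Theorem~2]{lee2017}.
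\end{enumerate}

\begin{theorem}\label{thm:suff}
Fix $\kappa\in(0,1]$ and $\bar N\ge2$. Consider any connected network with at most $\bar N$ nodes, arbitrary lines, and plants satisfying Assumptions~\ref{as:osni} and~\ref{as:det}. Give each line $l$ the static controller $p_l=F_l(\theta_l)$ of Lemma~\ref{lem:shape}. This controller is NI and has rating $(1+\kappa)b_l^\star$.

Then every solution converges to an equilibrium. From almost every initial state, the limit satisfies $x=0$ and $\theta\in2\pi\Z^L$, and the convergence is exponential. These limits are Lyapunov stable in the variables $(x,\theta)$.
\end{theorem}

{\it Proof.} Since $F_l$ has zero mean, $\varphi_l(y)=\int_0^yF_l$ is periodic. Hence the controller is NI with $U=\varphi_l$. Set
\[
\Phi(\delta)=\sum_l\varphi_l(\theta_l),\qquad W=\sum_iV_i(x_i)+\Phi(\delta).
\]
Then $u=-\nabla\Phi(\delta)$ and $\dot W\le-\epsilon\|\dot\delta\|^2$. Below, $c_1,c_2,\dots$ denote positive constants.

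(1) \emph{Convergence of $z=(x,u)$.} With $\delta$ taken modulo $2\pi$, every solution is bounded. By LaSalle's principle, its limit set consists of bounded complete solutions with $\dot\delta\equiv0$. On these solutions $u$ is constant, so Assumption~\ref{as:det} gives $z=0$. Thus $z(t)\to0$, and $W$ and $\Phi$ tend to a common limit $\Phi_\infty$.

(2) \emph{Convergence of $\delta$.} The equilibria need not be isolated, so we adapt the argument of \citet{haraux1998}. Let $A,B,C$ be the block diagonal matrices formed from $A_i,B_i,C_i$, and put
\[
A_0=\begin{bmatrix}A&B\\0&0\end{bmatrix},\qquad C_0=\begin{bmatrix}C&0\end{bmatrix}.
\]
The pair $(C_0,A_0)$ is detectable, because $A$ is Hurwitz and $CA^{-1}B$ is invertible. Choose $R$ such that $\hat A=A_0-RC_0$ is Hurwitz. Since $\|\dot u\|\le c_1\|\dot\delta\|$ and $\dot\delta=C_0z+o(\|z\|)$, we have
\[
\dot z=\hat Az+O(\|\dot\delta\|)+o(\|z\|).
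\]
Let $P\succ0$ solve $\hat A^\top P+P\hat A=-3I$. For large $t$,
\[
\tfrac{d}{dt}(z^\top Pz)\le-\|z\|^2+c_2\|\dot\delta\|^2.
\]
With $\zeta=\epsilon/c_2$, the function $E=W-\Phi_\infty+\zeta z^\top Pz$ therefore satisfies $\dot E\le-\zeta\|z\|^2$ for large $t$. It decreases to zero.

Now $V_i=O(\|x_i\|^2)$ and $\|\nabla\Phi\|\le\|z\|$, so (F1) gives $E^{1-\beta}\le c_3\|z\|$ for large $t$. As long as $E>0$,
\[
-\tfrac d{dt}E^\beta\ge(\beta\zeta/c_3)\|z\|.
\]
If $E$ reaches zero, then $z$ vanishes from that time on. In either case, $\|z\|$ is integrable. Hence so is $\|\dot\delta\|$, and $\delta$ converges to a critical point $\delta^*$ of $\Phi$.

(3) \emph{Critical points.} This step uses the cut argument of \citet{sarlette2009} and \citet{mallada2013}. Let $\theta^*=\Q^\top\delta^*$ and $H=\nabla^2\Phi(\delta^*)$. Call edge $l$ \emph{short} if the distance from $\theta_l^*$ to $2\pi\Z$ is less than $\eta_l$.

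Suppose that the short edges contain a spanning tree. After adding multiples of $2\pi$ to the entries of $\delta^*$, we have $|\theta^*_l|<\kappa/(2\bar N)$ on this tree. Hence $|\theta_l^*|<\kappa/2$ on every edge. Since
\[
0=(\delta^*)^\top\nabla\Phi(\delta^*)=\sum_l\theta_l^*F_l(\theta_l^*),
\]
Lemma~\ref{lem:shape}(ii) gives $\theta^*=0$.

Consequently, if $\theta^*\notin2\pi\Z^L$, some cut of the graph contains no short edge. Let $v$ be the indicator vector of one side of this cut. By Lemma~\ref{lem:shape}(iii),
\[
v^\top Hv=\sum_{l\text{ in the cut}}F_l'(\theta_l^*)<0.
\]

(4) \emph{Instability.} Let $G_i(s)=C_i(sI-A_i)^{-1}B_i$ and $P_i=\nabla^2V_i(0)\succeq0$. The quadratic terms of Assumption~\ref{as:osni} at the origin give
\[
x_i^\top P_i(A_ix_i+B_iu_i)\le u_iC_ix_i-\epsilon(C_ix_i)^2.
\]
For real $s\ge0$, take $u_i=1$ and $x_i=(sI-A_i)^{-1}B_i$. The left side becomes $sx_i^\top P_ix_i\ge0$, so $0\le G_i(s)\le1/\epsilon$. Also, $G_i(0)>0$ by Assumption~\ref{as:det}.

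Suppose that $\theta^*\notin2\pi\Z^L$, and put $G=\operatorname{diag}(G_i)$. The smallest eigenvalue of $G(s)^{1/2}HG(s)^{1/2}$ is continuous and bounded on $s\ge0$. By (3), it is negative at $s=0$. Hence it equals $-s$ for some $s>0$. For this $s$, there is $v\ne0$ with $G(s)Hv=-sv$. Then $(-(sI-A)^{-1}BHv,\,v)$ is an eigenvector of the linearized closed loop, with eigenvalue $s$. Applying (F2) to the time-one map shows that only a null set of initial states converges to such equilibria.

(5) \emph{Consensus equilibria.} Let $\theta^*\in2\pi\Z^L$. Since $F_l'(0)>0$, the function $W$ is locally positive definite in $(x,\theta-\theta^*)$, which gives stability. Moreover, $\Phi_\infty=0$ and $0\le\Phi\le c_4\|\nabla\Phi\|^2$ near $\delta^*$. Thus $E$ is comparable to $\|z\|^2$, and the inequality $\dot E\le-\zeta\|z\|^2$ gives exponential convergence. \hfill$\square$

\medskip
{\bf Traps.} We turn to the converse, and fix a line and a rating $b<b^\star$. Reversing the orientation replaces $(\theta,p)$ by $(-\theta,-p)$ and $g^\pm(\theta)$ by $-g^\mp(-\theta)$. This preserves both classes of controllers. It leaves $b_1$ unchanged and exchanges $b_2$ and $b_3$. We also have
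\[
b_2\le-\min\underline g,\qquad 2b_1\le\max\overline g-\min\underline g.
\]
We may therefore choose the orientation so that
\begin{equation}\label{eq:wlog}
b<\max\{b_1,b_2\}\quad\text{and}\quad b<-\min\underline g.
\end{equation}

For $K\ge1$ and $n\ge2$, let $\mathcal G_{K,n}$ consist of two terminal nodes joined by $K+1$ internally disjoint paths. Each path has $n$ edges, all oriented from the first terminal to the second. For this graph, $\theta\in\Theta$ exactly when the sums of $\theta_l$ along the paths are all equal.

\begin{definition}
A continuous function $\varphi$ has a \emph{trap} in $\mathcal G_{K,n}$ if there is a product $\mathcal B$ of compact intervals $I_l\subset[0,\infty)$, at least one of them disjoint from $2\pi\Z$, such that some $\theta^0\in\Theta\cap\operatorname{int}\mathcal B$ satisfies
\begin{equation}\label{eq:trap}
\sum_l\varphi(\theta_l^0)<\min_{\theta\in\Theta\cap\partial\mathcal B}\sum_l\varphi(\theta_l).
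\end{equation}
\end{definition}

A trap persists under perturbations of $\varphi$ that are uniformly small on the intervals $I_l$. In the next construction, one path is held under tension by many lightly loaded return paths. These paths behave like chains of bistable springs; compare \citet{puglisi2000}.

\begin{lemma}\label{lem:trap}
Suppose that \eqref{eq:wlog} holds. Then every $b$-admissible function $\varphi$ that is bounded below has a trap in some $\mathcal G_{K,n}$.
\end{lemma}

{\it Proof.} Call a compact interval a \emph{$\tau$-well} if the minimum of $\varphi(y)-\tau y$ on it is strictly smaller than the values at both endpoints. The smaller of the two differences is its \emph{depth}.

(1) \emph{There are $0$-wells arbitrarily far to the right.} By \eqref{eq:wlog}, $\underline g+b<0$ on some interval $[c,d]\subset(0,2\pi)$. By \eqref{eq:adm}, there is $\Delta>0$ such that
\[
\varphi(d+2\pi k)\le\varphi(c+2\pi k)-\Delta,\qquad k=0,1,\dots.
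\]
For infinitely many $k$, we must have $\varphi(c+2\pi(k+1))>\varphi(d+2\pi k)$, since otherwise $\varphi(c+2\pi k)\to-\infty$. For each such $k$, the interval $[c+2\pi k,c+2\pi(k+1)]$ is a $0$-well.

(2) \emph{There are wells disjoint from $2\pi\Z$ arbitrarily far to the right.} Suppose that $\varphi$ is concave on $(2\pi k,2\pi(k+1))$. Its derivative is then nonincreasing there, and lies between $\overline g-b$ and $\underline g+b$. Therefore
\[
\overline m(y)-b\le\varphi'(y+2\pi k)\le\underline m(y)+b
\]
for almost every $y\in(0,2\pi)$. This forces $b\ge b_1$, so $b<b_2$ by \eqref{eq:wlog}. Integrating the upper bound gives
\[
\varphi(2\pi(k+1))-\varphi(2\pi k)\le2\pi(b-b_2)<0.
\]
Since $\varphi$ is bounded below, concavity must fail for infinitely many $k$. For each such $k$, the graph of $\varphi$ passes strictly below one of its chords over a compact subinterval of $(2\pi k,2\pi(k+1))$. This subinterval is a $\tau$-well, where $\tau$ is the slope of the chord.

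(3) \emph{Construction.} Choose three disjoint intervals in the following order from left to right: a $0$-well $J_0$, a $\tau$-well $I$ disjoint from $2\pi\Z$, and a $0$-well $J_1$. Take $K$ so large that $J_0$ and $J_1$ are also $(-\tau/K)$-wells. Let $y_0<y<y_1$ be minimizers in $J_0,I,J_1$ for the slopes $-\tau/K,\tau,-\tau/K$, respectively. Let $\gamma>0$ be the smallest of the three depths.

The ratio $(y-y_0)/(y_1-y_0)$ lies in $(0,1)$. By Dirichlet's approximation theorem, we can choose integers $n\ge2$ and $0\le j\le n$ for which
\[
e=ny-jy_1-(n-j)y_0
\]
is as close to zero as we wish.

On the first path of $\mathcal G_{K,n}$, assign the interval $I$ to every edge. Put $\theta_l^0=y-e$ on one of its edges and $\theta_l^0=y$ on the others. On each remaining path, assign $(J_1,y_1)$ to $j$ edges and $(J_0,y_0)$ to the others. The path sums agree, so $\theta^0\in\Theta$. For small $e$, we also have $\theta^0\in\operatorname{int}\mathcal B$.

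Let $\tau_l=\tau$ on the first path and $\tau_l=-\tau/K$ elsewhere. Every $\theta\in\Theta$ satisfies $\sum_l\tau_l\theta_l=0$, and hence
\[
\sum_l\varphi(\theta_l)=\sum_l\big(\varphi(\theta_l)-\tau_l\theta_l\big).
\]
Let $\Phi_*$ be the sum of the minima of the terms on the right over their intervals. On $\Theta\cap\partial\mathcal B$, the sum is at least $\Phi_*+\gamma$. At $\theta^0$, it is at most $\Phi_*+(\Lambda+|\tau|)|e|$. Since $\gamma$ does not depend on $n$, inequality \eqref{eq:trap} holds for small $e$. \hfill$\square$

\medskip
The next lemma bounds the size of the network and treats potentials that are not bounded below.

\begin{lemma}\label{lem:dich}
Suppose that \eqref{eq:wlog} holds. There is an integer $N_0$, depending only on the line and $b$, with the following property. Every $b$-admissible $\varphi$ either has a trap in some $\mathcal G_{K,n}$ with at most $N_0$ nodes, or admits constants $\mu,\Gamma>0$ such that
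\begin{equation}\label{eq:tilt}
\varphi(y')-\varphi(y)\le\Gamma-\mu(y'-y),\qquad 0\le y\le y'.
\end{equation}
\end{lemma}

{\it Proof.} Suppose not. Then, for each $j$, there is a $b$-admissible $\varphi_j$ that has no trap with at most $j$ nodes and satisfies no bound of the form \eqref{eq:tilt}.

There is an integer $k_j\ge0$ such that
\[
\tilde\varphi_j(y)=\varphi_j(y+2\pi k_j)-\varphi_j(2\pi k_j)
\]
satisfies $\tilde\varphi_j(2\pi i)>-1/j$ for $i=1,\dots,j$. Indeed, otherwise we could advance from every multiple of $2\pi$ by at most $j$ periods and lower $\varphi_j$ by at least $1/j$. Repeating such steps, and using the Lipschitz bound at the two ends, would give \eqref{eq:tilt} with $\mu=1/(2\pi j^2)$.

The functions $\tilde\varphi_j$ are $b$-admissible and vanish at zero. By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly to a $b$-admissible $\varphi$. This limit satisfies $\varphi(2\pi i)\ge0$ for every $i\ge0$, so it is bounded below.

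By Lemma~\ref{lem:trap}, $\varphi$ has a trap in some $\mathcal G_{K,n}$. Hence so does $\tilde\varphi_j$, for all large $j$ in the subsequence. The vector $(1,\dots,1)^\top$ belongs to $\Theta$, so shifting every coordinate by $2\pi k_j$ gives a trap for $\varphi_j$ in the same graph. This is a contradiction for large $j$. \hfill$\square$

\medskip
{\bf Necessity.} The two alternatives of Lemma~\ref{lem:dich} lead to the two failures described in the introduction.

\begin{theorem}\label{thm:nec}
Fix a line and a rating $b<b^\star$. There is an integer $N_0$ such that the following holds for every edge controller of rating $b$ that is NI or has fading memory.

Some connected network with at most $N_0$ nodes, with this line and controller on every edge and with swing plants at the nodes, fails to reach consensus from a nonempty open set of initial states. If the controller is NI, the same graph fails for every choice of plants satisfying Assumption~\ref{as:osni}.
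\end{theorem}

{\it Proof.} Orient the line so that \eqref{eq:wlog} holds. Take $N_0\ge2$ from Lemma~\ref{lem:dich}, and take $U,\nu,\varphi$ from Lemma~\ref{lem:reduce}.

(1) \emph{The potential has a trap.} Use the corresponding graph $\mathcal G_{K,n}$, and any plants satisfying Assumption~\ref{as:osni} with $\epsilon\ge\nu N_0$. Swing plants with enough damping qualify, and the condition is empty when $\nu=0$. Define
\[
W=\sum_iV_i(x_i)+\sum_lU(\xi_l,\theta_l).
\]
A simple graph has $\|\Q\|^2\le N$, so
\[
\dot W\le-\epsilon\|\dot\delta\|^2+\nu\|\Q^\top\dot\delta\|^2\le0.
\]
Let $\Phi_\partial$ be the right side of \eqref{eq:trap}. The set of states with $\theta\in\operatorname{int}\mathcal B$ and $W<\Phi_\partial$ is open. It is nonempty: take $x=0$, $\theta=\theta^0$, and controller states that nearly minimize each $U(\cdot,\theta_l^0)$.

Since $W\ge\sum_l\varphi(\theta_l)$, no solution starting in this set reaches $\partial\mathcal B$. Thus some $\theta_l$ remains in a compact interval disjoint from $2\pi\Z$.

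(2) \emph{The potential satisfies \eqref{eq:tilt}.} This is impossible in the NI case, where $\varphi$ is bounded below. We are therefore in the fading memory case, and $\varphi'=F$. Join two identical swing plants by one line, so that
\begin{equation}\label{eq:two}
M\ddot\theta+D\dot\theta=-2p.
\end{equation}
We have $|p|\le\Lambda$, and \eqref{eq:tilt} implies $\mu\le\Lambda$. Choose $v>0$ with $\nu_0v^2/\lambda\le\mu^2/16$. Set $D=2\Lambda/v$ and $v_0=\mu/(2D)<v$. Finally, choose $M$ so that $3Mv_0^2/8>2\Gamma$.

Consider the nonempty open set of initial states with
\[
\theta>0,\qquad v_0<\dot\theta<v,\qquad S<\mu^2/16.
\]
By \eqref{eq:two}, $|\dot\theta|\le v$ for all time. Definition~\ref{def:fm} then gives $S\le\mu^2/16$, and hence $|p-F(\theta)|\le\mu/4$.

Suppose that $\dot\theta$ first equals $v_0/2$ at time $t_2$. Let $t_1<t_2$ be the last earlier time at which $\dot\theta=v_0$, and put $\ell=\theta(t_2)-\theta(t_1)>0$. On $[t_1,t_2]$, we have $0<D\dot\theta\le\mu/2$. Multiplying \eqref{eq:two} by $\dot\theta$, integrating, and using \eqref{eq:tilt}, we obtain
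\[
-\tfrac38Mv_0^2\ge-\tfrac{\mu}{2}\ell-\tfrac{\mu}{2}\ell-2(\Gamma-\mu\ell)\ge-2\Gamma.
\]
This contradicts the choice of $M$. Hence $\dot\theta>v_0/2$ for all time, and consensus is not reached. \hfill$\square$

\section{Application to Power Transmission Systems}\label{sec:power}

We now use Theorems~\ref{thm:suff} and~\ref{thm:nec} to size the batteries of a transmission network.

\subsection{Transmission Network Model}

We take the model of \citet{chen2024}, but allow line resistance. Each bus carries a machine with inertia $M_i>0$, damping $D_i>0$ and constant voltage magnitude $E_i$. After a fault is cleared, the injections and line parameters have their pre-fault values. The variable $\delta_i$ is the deviation of the rotor angle from a pre-fault equilibrium.

Consider a line from bus $i$ to bus $j$, with series impedance $Z$ and pre-fault angle difference $\overline\psi$. Put $a=E_iE_j/|Z|$ and $\alpha=\pi/2-\arg Z$. The deviations of its sending and receiving powers are
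\begin{equation}\label{eq:line}
g^\pm(\theta)=a\big(\sin(\theta+\overline\psi\mp\alpha)-\sin(\overline\psi\mp\alpha)\big).
\end{equation}
A lossless line has $\alpha=0$, capacity $a$, and pre-fault flow $\overline P=a\sin\overline\psi$.

{\bf Battery-based Controllers.} The batteries of line $l$ change their outputs by $g_l^+(\theta_l)-p_l$ at the sending bus and by $p_l-g_l^-(\theta_l)$ at the receiving bus. For a lossless line, these changes are equal and opposite, as in \citet{chen2024}. The swing equations become
\[
M_i\ddot\delta_i+D_i\dot\delta_i=-(\Q p)_i,
\]
which is the interconnection \eqref{eq:inter} with swing plants.

\subsection{Battery Ratings for Resynchronization}

\begin{theorem}\label{thm:power}
Let $b_l^\star$ be the critical rating of line $l$, computed from \eqref{eq:bstar} and \eqref{eq:line}.
\begin{enumerate}
\item[(a)] Let $\kappa\in(0,1]$. Suppose that every line of a connected network with at most $\bar N$ buses has batteries of rating $(1+\kappa)b_l^\star$ and the controller of Lemma~\ref{lem:shape}. Then, from almost every initial state, all frequencies, line flows and battery outputs return exponentially to their pre-fault values. This holds for all $M_i,D_i>0$ and every pre-fault equilibrium.
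\item[(b)] For any line and any $b<b^\star$, every NI or fading memory controller of rating $b$ fails to give almost global consensus on some power network built from copies of that line and controller. The number of buses is bounded independently of the controller.
\item[(c)] For a lossless line with $0\le\overline\psi\le\pi/2$,
\begin{equation}\label{eq:formula}
b^\star=\frac{a+\overline P}{2}+\frac{a}{2\pi}\max\{0,\chi(\overline\psi)\},
\end{equation}
where $\chi(\psi)=\cos\psi+(1+2\sin\psi)\psi-\pi/2$. In particular, $b^\star=(a+\overline P)/2$ when $\overline\psi\le21^\circ$.
\end{enumerate}
\end{theorem}

{\it Proof.} Part (a) follows from Theorem~\ref{thm:suff}, since $g^\pm$ and $F$ are smooth and vanish on $2\pi\Z$.

For (b), consider a network supplied by Theorem~\ref{thm:nec}. Give all buses the same voltage magnitude, chosen to produce the given $a$. Assign the angle $-k\overline\psi$ to the $k$th bus along each path, and choose the injections to balance the resulting flows. This is an equilibrium with angle difference $\overline\psi$ on every line, so the theorem applies.

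For (c), take $a=1$ and write $\sigma=\sin\overline\psi$ and $g=g^\pm$. The lower envelope is
\[
\underline m=\begin{cases}
0&\text{on }[0,\pi-2\overline\psi],\\
g&\text{on }[\pi-2\overline\psi,\tfrac{3\pi}2-\overline\psi],\\
-1-\sigma&\text{on }[\tfrac{3\pi}2-\overline\psi,2\pi],
\end{cases}
\]
and the upper envelope is
\[
\overline m=\begin{cases}
1-\sigma&\text{on }[0,\tfrac\pi2-\overline\psi],\\
g&\text{on }[\tfrac\pi2-\overline\psi,\pi-2\overline\psi],\\
0&\text{on }[\pi-2\overline\psi,2\pi].
\end{cases}
\]
At each point one envelope vanishes, so $b_1=(1+\sigma)/2$. Integration gives
\begin{align*}
2\pi b_2&=\cos\overline\psi+(1+2\sigma)(\tfrac\pi2+\overline\psi),\\
2\pi b_3&=\cos\overline\psi+(1-2\sigma)(\tfrac\pi2-\overline\psi).
\end{align*}
Hence $b_3\le b_2=b_1+\chi(\overline\psi)/(2\pi)$, which proves \eqref{eq:formula}. Finally, $\chi'=1+\sin\psi+2\psi\cos\psi>0$ on $[0,\pi/2]$, and the zero of $\chi$ is at approximately $21.2^\circ$. \hfill$\square$

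\medskip
The following table compares $b^\star$ with the rating $a+\overline P$ that is needed to cancel a lossless line completely.

\begin{center}
\begin{tabular}{l|cccccc}
$\overline\psi$&$0^\circ$&$15^\circ$&$30^\circ$&$45^\circ$&$60^\circ$&$90^\circ$\\\hline
$b^\star/a$&0.50&0.63&0.80&1.02&1.22&1.50\\
$1+\overline P/a$&1.00&1.26&1.50&1.71&1.87&2.00
\end{tabular}
\end{center}

Thus a line can be operated at its static limit with an almost global guarantee. On the other hand, even an unloaded line needs batteries rated at half its capacity.

\begin{remark}
The conversion can still proceed one line at a time. Suppose that the unconverted lines are lossless and have $|\overline\psi_l|<\pi/2$. Every edge then has a net flow with positive slope at $\theta_l=0$. The function $W$ in the proof of Theorem~\ref{thm:suff} is locally positive definite, and LaSalle's principle gives local asymptotic stability in $(x,\theta)$ at every stage. The almost global guarantee applies once all lines are converted.
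\end{remark}

\subsection{Centralized NI Controllers}

One might hope to reduce the rating by communication between lines, or by designing for a particular network. A \emph{centralized NI controller} is a system \eqref{eq:ctrl} with input $\theta\in\Theta$ and output $p\in\R^L$ that admits a continuous function $U$, bounded below, with $\dot U\le p^\top\dot\theta$. It has rating $b$ if every component satisfies \eqref{eq:band}.

\begin{theorem}\label{thm:central}
Consider a lossless line with $0\le\overline\psi\le\pi/2$, and set
\[
b_{\rm c}=\max\{\overline P,\ (a-\overline P)/2\}.
\]
If $b<b_{\rm c}$, there is a ring of copies of this line on which no centralized NI controller of rating $b$ achieves almost global consensus, for any $M_i,D_i>0$. Moreover, $b^\star\le2b_{\rm c}$, and $b^\star=b_{\rm c}=a/2$ when $\overline P=0$.
\end{theorem}

{\it Proof.} Take $a=1$ and $\sigma=\sin\overline\psi$, and use the ring $\mathcal G_{1,n}$. Define $\Phi(\theta)=\inf_\xi U(\xi,\theta)$. Moving along a straight segment in $\Theta$, as in Lemma~\ref{lem:reduce}, gives
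\begin{equation}\label{eq:cent}
\Phi(\theta')-\Phi(\theta)\le\sum_l\Big(\int_{\theta_l}^{\theta_l'}g+b|\theta_l'-\theta_l|\Big).
\end{equation}
In particular, $\Phi$ is continuous.

(1) \emph{The case $b<\sigma$.} Add $2\pi k$ to $\theta_l$ on the first edge of each path. By \eqref{eq:cent}, this lowers $\Phi$ by at least $4\pi k(\sigma-b)$. Since $U$ is bounded below, no such controller exists.

(2) \emph{The case $b<(1-\sigma)/2$.} Put $\rho=\pi/2-\overline\psi$, and choose $n$ such that $\pi/n<\min\{\rho,1-\sigma-2b\}$. Let $d_l=1$ on the first path and $d_l=-1$ on the second. Introduce coordinates $z$ by $\theta_l=d_lz_l$, except that $\theta_l=z_l-2\pi$ on one edge of the first path. Then $\theta\in\Theta$ exactly when $\sum_lz_l=2\pi$.

In these coordinates, \eqref{eq:cent} holds with $g$ replaced by $\gamma_l(y)=d_lg(d_ly)$. Each $\gamma_l$ is increasing and $1$-Lipschitz on $[-\rho,\rho]$, and vanishes at zero. Also $|\gamma_l(\pm\rho)|\ge1-\sigma$, because
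\[
g(\rho)=1-\sigma,\qquad g(-\rho)=-(1-\sigma)(1+2\sigma).
\]
Let $z$ minimize $\Phi$ on the nonempty compact set
\[
\mathcal Z=\Big\{z:\ |z_l|\le\rho\text{ for all }l,\ \sum_lz_l=2\pi\Big\}.
\]
Suppose that $z_l=\rho$ for some $l$. There is another edge $k$ with $z_k\le\pi/n$. Decreasing $z_l$ and increasing $z_k$ by a small $t>0$ changes $\Phi$ by at most
\[
t\big(-(1-\sigma)+\pi/n+2b\big)+o(t)<0.
\]
Suppose instead that $z_l=-\rho$. There is an edge $k$ with $z_k>0$. Increasing $z_l$ and decreasing $z_k$ changes $\Phi$ by at most $t(-(1-\sigma)+2b)+o(t)<0$.

Both cases contradict minimality. Hence the minimum of $\Phi$ on $\mathcal Z$ is strictly smaller than its minimum on the relative boundary of $\mathcal Z$. Step (1) of the proof of Theorem~\ref{thm:nec}, with $W=\sum_iV_i+U$, now gives a nonempty open set of initial states whose solutions remain in $\mathcal Z$. This compact set contains no point of $2\pi\Z^L$, so these solutions do not reach consensus.

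(3) \emph{Comparison with $b^\star$.} Let $\psi_0=\arcsin(1/3)<21^\circ$, so that $\chi(\psi_0)<0$. If $\sigma\le1/3$, then $b^\star=(1+\sigma)/2\le1-\sigma$. If $\sigma\ge1/3$, concavity of the sine on $[\psi_0,\pi/2]$ gives $\overline\psi-\psi_0\le2(\sigma-1/3)$. Since $\chi'\le4$ on this interval,
\[
\chi(\overline\psi)\le8(\sigma-1/3)\le\pi(3\sigma-1).
\]
By \eqref{eq:formula}, it follows that $b^\star\le2\sigma$. Thus $b^\star\le2b_{\rm c}$ in both cases. At $\sigma=0$, both ratings equal $1/2$. \hfill$\square$

\begin{remark}
These bounds describe the worst case over networks, and a particular network may need less. We have not decided the boundary case $b=b^\star$. Controllers that are neither NI nor of fading memory lie outside Theorem~\ref{thm:nec}, as do schemes that impose different net flow deviations at the two ends of a line.
\end{remark}

\section{Conclusion}

We have identified the battery rating at which line-by-line NI control can resynchronize every network of a given maximum size from almost every initial state, under constant voltage magnitudes. Any rating above this threshold is sufficient for a static controller, even with losses and nonlinear machines. When identical lines carry identical controllers, the threshold is not lowered by additional NI dynamics or by controllers with fading memory. For a lossless line operated at up to $21^\circ$, it is the average of the line's capacity and flow. The exact threshold for centralized control of loaded lines, and the effect of a limit on stored energy, remain open.

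\end{document}
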